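# Largest Single Deletion Codes in an Aligned Band of VT-Weights Agree with the VT Code on Words with Many Runs

Claude

*Autonomous unpublished manuscript*

**Abstract:** No split the conjecture that the Varshamov–Tenengolts (VT) code is a largest single deletion code into sub-problems with a bound on the VT-weight $\sum_j jx_j$. We ask which codewords the optimum solutions of such problems must have. Consider the words of length $n$ whose VT-weights lie between two integers that differ by $k(n+1)$. We show that every largest code among them agrees with the corresponding VT code on all words with at least $C(k+\log n)\log n$ runs, where $C$ is an absolute constant. We also show that, for large $n$, a VT code is the unique largest code once an explicit, exponentially small fraction of the words is discarded. We then treat No's own sub-problems. For each $\eta>0$ there is $c>0$ such that the agreement holds on all words with at least $\eta n$ runs, provided that $n+1$ has no prime factor below $1/c$ and the weight bound is at most $(1/4+c)n^2$. In that range, which extends past the mean weight, No's inequality holds up to an additive $2^{\eta n}$. Words with few runs remain undecided.

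**Keywords:** deletion channel; linear programming; maximum independent set; Varshamov–Tenengolts code

## 1. Introduction

The deletion channel removes symbols from a word without telling the receiver where. Even for one deletion and a binary alphabet, the size of the largest code is unknown. The VT code [1] consists of the words of length $n$ whose VT-weight $v(x)=\sum_j jx_j$ has a prescribed residue modulo $n+1$. Levenshtein [2] showed that it corrects one deletion and is asymptotically optimum. The code with residue $0$ is conjectured to be exactly optimum. Sloane [3] surveys the problem and raises the possibility of exchanging some of its codewords for a larger number of others.

The best general upper bounds come from a Linear Programming (LP) relaxation, introduced by Kulkarni and Kiyavash [4] and studied further by Cullina and Kiyavash [5]. Recently, Chee, Vu and Vu [6] proved that the LP value exceeds the size of the VT code by $O(1.48208^n)$. They also proved that the excess is $\Omega(1.452036^n/n)$, so this relaxation cannot settle the conjecture. For $n=11$, No [7] obtained the bound 173 by mixed integer programming, and Nakasho et al. [8] obtained the exact value 172.

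No [7] also sorted the words by their unreduced VT-weight. His sub-problems ask whether, among the words with $v(x)\le m$, the layers of weight $m,\ m-(n+1),\ m-2(n+1),\dots$ form a largest code. For suitable values of $m$, these statements together are equivalent to the VT conjecture. He proved the case $m=n+1$ and checked several others for $n\le16$.

These works bound the size of a largest code. We ask about its codewords: *when the VT-weight is restricted, which words must every largest code contain, and which must it avoid?* Fixing variables in advance is a classical theme for independent sets [9]. No's program fixes two of them, those of $0^n$ and $1^n$, by a rule of Butenko et al. [10].

Our first result, Theorem 1, concerns a band of VT-weights whose two ends differ by $k(n+1)$. Every largest code in the band agrees with the VT code on all words with more than $O((k+\log n)\log n)$ runs, and exceeds it in size by at most $n^{O(k+\log n)}$. For example, a central band with $k\approx\sqrt n\log n$ contains almost all words. There the theorem fixes all but $2^{O(\sqrt n\log^3n)}$ variables and gives an excess of $2^{O(\sqrt n\log^2 n)}$, where [6] gives $O(1.48208^n)$. With $k$ proportional to $n$ and $n$ large, we find a set containing all but an exponentially small fraction of the words in which the VT code is the unique largest code (Corollary 1).

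Our second result, Theorem 2, concerns No's sub-problems when $n+1$ has no small prime factor, for instance when it is a large prime. For $m\le(1/4+c)n^2$, with $c$ depending on $\eta$, every largest code agrees with the VT code on the words with at least $\eta n$ runs. This range covers more than half of the sub-problems. For the same lengths, a largest code in the whole space that contains one central layer must agree with a VT code on all such words (Corollary 2). We do not decide the words with few runs, so we do not prove No's exact inequality without an assumption on runs.

The proofs use the exponential of the ball-sum operator, which was introduced for this problem in [6]. There it is applied to the constant function. We apply it to real and complex exponentials of the VT-weight, and combine these into nonnegative functions that vanish on the VT code. Such test functions are familiar from Delsarte's method [11].

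Section 2 collects the preliminaries. Section 3 treats bands, Section 4 treats No's sub-problems, and Section 5 lists what remains open.

### Notation

Let $\mathcal X=\{0,1\}$, $n\ge2$ and $N=n+1$. We write $r(x)$ for the number of runs of a word $x$, and $\|f\|$ for $\sum_x|f(x)|$. Logarithms are natural unless a base is shown, and $\mathrm i$ is the imaginary unit. For $1\le\rho\le n$, at most $2(en/\rho)^\rho$ words of length $n$ have fewer than $\rho$ runs.

## 2. Preliminaries

### 2.1. Single Deletion Code

Let $\mathcal B_D(x)$ and $\mathcal B_I(x)$ be the sets of words obtained from $x$ by one deletion and by one insertion. The set $\mathcal B_D(x)$ has one element for each run of $x$. Two distinct words of the same length are *adjacent* if their deletion balls intersect. A *single deletion code*, or simply a code, is a set with no adjacent pair.

Every insertion ball is a clique, and so is every deletion ball ([7], Lemma 1). A deletion removes at most two runs and creates none, so the run counts of adjacent words differ by at most two.

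For words $p,u,u'$ with $u$ and $u'$ of equal length,
$$
\mathcal B_D(p0u)\cap\mathcal B_D(p1u')=\{py: y\in\mathcal B_D(0u)\cap\mathcal B_D(1u')\}\subseteq\{pu,pu'\}.\tag{1}
$$
Indeed, a common descendant of two distinct words with the same first symbol must begin with that symbol. If the first symbols differ, one of them must be deleted.

### 2.2. Varshamov–Tenengolts Codes

Let $S_{n,j}=\{x\in\mathcal X^n:v(x)=j\}$, and let $VT_a(n)$ be the union of the layers $S_{n,j}$ with $j\equiv a\pmod N$. If $p_j$ is the number of ones after position $j$, then deleting $x_j$ lowers the VT-weight by
$$
d_j=jx_j+p_j\in\{0,\dots,n\}.
$$
This number is constant on each run and takes different values on different runs [2].

For $y\in\mathcal X^{n-1}$, the VT-weights of the words in $\mathcal B_I(y)$ are $v(y),\dots,v(y)+n$, each occurring once ([7], Lemma 5). Hence $\mathcal B_I(y)$ contains exactly one word of each VT code.

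### 2.3. Bands and Their LP Relaxation

For integers $m$ and $k\ge1$, the (aligned) *band with $k$ periods* and its VT code are
$$
W=\{x\in\mathcal X^n: m-kN\le v(x)\le m\},\qquad V=\{x\in W: v(x)\equiv m \pmod N\}.
$$
If $kN\ge m$, then $W=\{x:v(x)\le m\}$, which is the setting of No's sub-problems.

A *fractional code* in $W$ is a function $X\ge0$ that vanishes outside $W$ and satisfies $\sum_{x\in\mathcal B_I(y)}X(x)\le1$ for all $y\in\mathcal X^{n-1}$. Its size is $\sum_xX(x)$. The indicator function of a code in $W$ is an example.

**Definition 1.** *A function $f:\mathcal X^n\to\mathbb R$ is an* exchange *on $W$ if it vanishes outside $W$, satisfies $f\le0$ outside $V$ and $\sum_xf(x)\le0$, and has a nonnegative* load
$$
h(y)=\sum_{x\in\mathcal B_I(y)}f(x),\qquad y\in\mathcal X^{n-1}.
$$

**Lemma 1.** *If $\mathcal B_I(y)$ meets $W$, then it meets $V$. If $X$ is a fractional code in $W$ of size at least $|V|$, then $1_V-X$ is an exchange. Every exchange satisfies $f\ge0$ on $V$ and $\sum_{x\notin V}|f(x)|\ge\|f\|/2$.*

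**Proof.** A set of $N$ consecutive integers that meets $[m-kN,m]$ either lies inside this interval or contains one of its ends. In both cases it contains an element of the interval congruent to $m$. This proves the first claim, and the second follows from it.

For $x\in V$ and $y\in\mathcal B_D(x)$, we have $f(x)\ge h(y)\ge0$. The last inequality then follows from $\sum_x f(x)\le0$. □

### 2.4. Ball-Sum Operators

For $\theta\in\mathbb C$ and a function $G$ on the words of length at most $n$, define
$$
(L_\theta G)(u)=\sum_{y\in\mathcal B_D(u)}e^{-\theta(v(u)-v(y))/N}G(y),\qquad \sigma_\theta=L_\theta1,\qquad \phi_\theta(u)=e^{\theta(v(u)-m)/N}.
$$
The operator $L_\theta$ is nilpotent, so $e^{-zL_\theta}$ is a finite sum. Note that $\sigma_0=r$.

**Lemma 2.** *For every exchange $f$ with load $h$, every function $G$ and all $\theta,z\in\mathbb C$,*
$$
\sum_xf\phi_\theta G=\sum_xf\phi_\theta\,e^{-zL_\theta}G+z\int_0^1\sum_yh\phi_\theta\,e^{-szL_\theta}G\,ds.\tag{2}
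$$
*If $\operatorname{Re}\theta\ge0$, then $|\phi_\theta|\le1$ on the supports of $f$ and $h$.*

**Proof.** We have $G=e^{-zL_\theta}G+L_\theta\Psi$ with $\Psi=z\int_0^1e^{-szL_\theta}G\,ds$. Also $\phi_\theta L_\theta\Psi=L_0(\phi_\theta\Psi)$, and $\sum_xfL_0(\phi_\theta\Psi)=\sum_yh\phi_\theta\Psi$. This gives (2). On both supports, $v\le m$. □

The case $\theta=0$, $G=1$ is the starting point of [6], from which we take one more result.

**Lemma 3** ([6], Theorem 3.4). *For every word $u$ and $0\le s\le3/10$, we have $0<(e^{-sL_0}1)(u)\le1$.*

## 3. Largest Codes in a Band

### 3.1. Main Results

**Theorem 1.** *There is an absolute constant $K_0\ge1$ with the following property. Let $W$ be a band with $k$ periods, and suppose that $\rho=K_0(k+\log N)$ is at most $n$.*

1. *If a fractional code in $W$ vanishes on the words of $W\setminus V$ with fewer than $\rho$ runs, then its size is at most $|V|$, with equality only for $1_V$.*
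2. *Every fractional code in $W$, and hence every code in $W$, has size at most $|V|+2(en/\rho)^\rho$.*
3. *Let $\mathcal C$ be a largest code in $W$. A word with at least $54\rho\log(en/\rho)$ runs belongs to $\mathcal C$ if and only if it belongs to $V$.*

The proof occupies Sections 3.2–3.4.

**Corollary 1.** *There is $c>0$ such that, for all large $n$ and all $a$, the code $VT_a(n)$ is the unique largest code in*
$$
VT_a(n)\cup\{x\in\mathcal X^n:|v(x)-nN/4|\le cn^2,\ r(x)\ge n/3\}.
$$
*This set contains at least $(1-e^{-c^2n})2^n$ words.*

**Proof.** Take $c=1/(7K_0)$. The weights within $cn^2$ of $nN/4$ lie in a band $W$ with $m\equiv a$ and $k\le2cn+2$, and then $\rho\le n/3$ for large $n$. For a code $\mathcal C$ in the displayed set, part 1 of Theorem 1 applies to $\mathcal C\cap W$, while $\mathcal C\setminus W\subseteq VT_a(n)\setminus W$. This proves the first claim. The second follows from Hoeffding's inequality, applied to $v(x)$ and to the binomial variable $r(x)-1$. □

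**Remark 1.** The same proof works for fractional codes. Thus, after an exponentially small fraction of its variables is set to zero, the LP has the VT code as its unique optimum. Setting one variable to zero lowers the LP value by at most one. By the lower bound in [6], any such reduction must therefore remove $\Omega(1.452036^n/n)$ variables.

### 3.2. Growth Estimate

The next lemma shows that, for small $z$, the operator $e^{-zL_\theta}$ is no larger than multiplication by $e^{-z\sigma_\theta}$, up to a second-order error in the exponent. The proof uses a norm with a shrinking radius, an idea due to Ovsyannikov [12].

**Lemma 4.** *For each $\Theta>0$ there is $K\ge1$, independent of $n$, with the following property. Let $|\theta|,|\theta'|\le\Theta$ and $|z|,|z'|\le t\le1/K$, and put $G=\exp\operatorname{Re}(z'\sigma_{\theta'})$. Then every word $u$ of length at most $n$ satisfies*
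$$
|(e^{-zL_\theta}G)(u)|\le G(u)\exp\bigl(-\operatorname{Re}(z\sigma_\theta(u))+Kt^2r(u)\bigr).
$$

**Proof.** Fix $u$, and put $r=r(u)$ and $q=e^{\theta/N}$. The letter $C$ denotes constants that depend only on $\Theta$.

*Step 1: coordinates.* For a set $U$ of positions, let $u\setminus U$ be the word left after deleting them. A function on words gives a function of $U$, which we denote by the same letter. The functions of $U$ have the basis $\xi_T(U)=1[T\subseteq U]$. For $0\le\epsilon\le1/2$, put
$$
\Bigl\|\sum_Tg_T\xi_T\Bigr\|_\epsilon=\sum_T|g_T|\epsilon^{|T|},
$$
so that $\|g\|_0=|g(\emptyset)|$.

Let $\alpha_i(U)=1$ if position $i$ survives and starts a run of $u\setminus U$, and let $\alpha_i(U)=0$ otherwise. Let $E_i$ consist of the positions of the ones after $i$ and, if $u_i=1$, of all positions before $i$. Deleting a surviving position $i$ from $u\setminus U$ lowers the VT-weight by $d_i-|U\cap E_i|$. Put
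$$
\Pi_i=\prod_{j\in E_i}\bigl(1+(q-1)\xi_{\{j\}}\bigr),\qquad \beta_i=q^{-d_i}\alpha_i\Pi_i .
$$
Then $\sigma_\theta=\sum_i\beta_i$, and $L_\theta$ acts by $(L_\theta g)(U)=\sum_i\beta_i(U)g(U\cup\{i\})$. We use this formula for all functions of $U$. Since $\beta_i\xi_T=0$ for $i\in T$,
$$
L_\theta\xi_T=\sigma_\theta\xi_T+\sum_{i\in T}\beta_i\xi_{T\setminus\{i\}}.\tag{3}
$$

*Step 2: the coefficients.* We claim that
$$
\|\beta_i\|_\epsilon\le C,\qquad\|\sigma_\theta-\sigma_\theta(u)\|_\epsilon\le C\epsilon r,\qquad|\sigma_\theta(u\setminus T)-\sigma_\theta(u)|\le C|T|.\tag{4}
$$
Splitting according to the nearest surviving position to the left of $i$ gives
$$
\alpha_i=(1-\xi_{\{i\}})\Bigl(\xi_{[1,i-1]}+\sum_{j<i,\ u_j\ne u_i}(1-\xi_{\{j\}})\,\xi_{[j+1,i-1]}\Bigr).
$$
If $i$ is the $b$-th position of its run, the intervals in this formula have distinct lengths, all at least $b-1$. Hence $\|\alpha_i\|_\epsilon\le(1+\epsilon)^2\epsilon^{b-1}/(1-\epsilon)$. Since $\sum_i\alpha_i(\emptyset)=r$, we obtain
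$$
\sum_i\|\alpha_i-\alpha_i(\emptyset)\|_\epsilon\le r\,\frac{(1+\epsilon)^2}{(1-\epsilon)^2}-r\le16\epsilon r.
$$
We have $|q^{-d_i}|\le C$ and $|q-1|\le C/N$. Multiplication by $\xi_{\{j\}}$ does not increase the norm. Thus multiplication by $\Pi_i$ has norm at most $C$, and $\|\Pi_i-1\|_\epsilon\le C\epsilon$. The first two bounds in (4) now follow from
$$
\beta_i-\beta_i(\emptyset)=q^{-d_i}\bigl((\alpha_i-\alpha_i(\emptyset))\Pi_i+\alpha_i(\emptyset)(\Pi_i-1)\bigr).
$$
For the third bound, delete one symbol at a time. Each deletion changes at most two of the values $\alpha_i$, and changes each remaining $d_i$ by at most one. It therefore changes $\sigma_\theta$ by at most $C$.

*Step 3: the operators.* Every function $g$ of $U$ satisfies $\|g\xi_T\|_\epsilon=\epsilon^{|T|}\|g(\,\cdot\,\cup T)\|_\epsilon$. If $g$ is $\sigma_\theta$, or $\beta_i$ with $i\notin T$, then $g(\,\cdot\,\cup T)$ is the corresponding function for the word $u\setminus T$. That word has at most $r$ runs, so (4) gives
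$$
\|(\sigma_\theta-\sigma_\theta(u))\xi_T\|_\epsilon\le C(\epsilon r+|T|)\epsilon^{|T|},\qquad \|\beta_i\xi_{T\setminus\{i\}}\|_\epsilon\le C\epsilon^{|T|-1}\quad(i\in T).
$$
Let $M=-z(L_\theta-\sigma_\theta(u))$, and let $M'$ be multiplication by $\operatorname{Re}\bigl(z'(\sigma_{\theta'}-\sigma_{\theta'}(u))\bigr)$. Taking real parts does not increase the norm. By (3), there is a constant $C_1\ge1$ such that
$$
\|M\xi_T\|_\epsilon,\ \|M'\xi_T\|_\epsilon\le C_1t\,(\epsilon r+|T|/\epsilon)\,\epsilon^{|T|}\qquad(0<\epsilon\le1/2).\tag{5}
$$

*Step 4: the exponentials.* Suppose that $\epsilon\geq 0$ and $\epsilon+C_1t\le1/2$. For $0\le s\le1$, put $g_s=e^{sM}g$ and $\epsilon_s=\epsilon+C_1t(1-s)$. The function $\|g_s\|_{\epsilon_s}$ is Lipschitz in $s$. When we differentiate it, the term coming from $\epsilon_s$ cancels the term $|T|/\epsilon$ in (5). Its derivative is therefore at most $C_1t\epsilon_sr\|g_s\|_{\epsilon_s}$ almost everywhere, and
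$$
\|e^Mg\|_\epsilon\le e^{C_1t(\epsilon+C_1t)r}\|g\|_{\epsilon+C_1t}.
$$
The same holds for $M'$. Applying this to $M$ with $\epsilon=0$, and then to $M'$ with $\epsilon=C_1t$, gives $|(e^Me^{M'}1)(\emptyset)|\le e^{3C_1^2t^2r}$. Finally,
$$
(e^{-zL_\theta}G)(u)=e^{-z\sigma_\theta(u)}G(u)\,(e^Me^{M'}1)(\emptyset),
$$
so $K=4C_1^2$ suffices. □

**Lemma 5.** *There is an absolute constant $c_0\in(0,1)$ such that every exchange $f$ satisfies, with $\mathcal E=\sum_xe^{-c_0r(x)}|f(x)|$,*
$$
\|h\|\le n\mathcal E/c_0,\qquad\Bigl|\sum_xf\phi_\lambda\Bigr|\le3n\mathcal E\quad(0\le\lambda\le2).
$$

**Proof.** Take $K$ from Lemma 4 for $\Theta=2$, and put $t=1/(2e^2K)$ and $c_0=t/(2e^2)$. For $0\le\lambda\le2$ we have $\sigma_\lambda\ge e^{-2}r$. Lemma 4 with $z'=0$ then gives $|e^{-sL_\lambda}1|\le1$ for $0\le s\le t$, and $|e^{-tL_\lambda}1|\le e^{-c_0r}$.

By Lemma 3, the function $P_s=e^{-sL_0}1$ is positive and has derivative $-L_0P_s\ge-n$ for $0\le s\le t$. Hence
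$$
\int_0^tP_s\,ds\ge\int_0^{t/n}(1-ns)\,ds\ge \frac{t}{2n}.
$$
Equation (2) with $\theta=0$, $G=1$ and $z=t$ yields $0\ge\sum_x f\ge-\mathcal E+t\|h\|/(2n)$. So $t\|h\|\le2n\mathcal E$, which implies the first bound. With $\theta=\lambda$, the same equation yields $|\sum_x f\phi_\lambda|\le\mathcal E+t\|h\|\le3n\mathcal E$. □

### 3.3. Localization of Exchanges

**Definition 2.** *A band is* $\rho$-localized *if every exchange $f$ on it satisfies*
$$
\|f\|\le e^\rho\sum_{x:\ r(x)<\rho-2}|f(x)|.
$$

**Lemma 6.** *For a sufficiently large absolute constant $K_0$, every band with $k\le n$ periods is $\rho$-localized for $\rho=K_0(k+\log N)$.*

**Proof.** For $x\in W$, put $s=(m-v(x))/N\in[0,k]$ and
$$
\Phi(x)=\prod_{j=0}^k\bigl(e^{-s/(k+1)}-e^{-j/(k+1)}\bigr)^2 .
$$
This is a linear combination of functions $\phi_\lambda=e^{-\lambda s}$ with $0\le\lambda\le2$. The absolute values of its coefficients sum to at most $4^{k+1}$. Also, $\Phi$ vanishes on $V$.

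On $W\setminus V$, the number $s$ is at distance at least $1/N$ from every integer. With $b=\lfloor s\rfloor$,
$$
\prod_{j=0}^k|s-j|\ge\frac{b!\,(k-1-b)!}{N^2}\ge\frac{(k-1)!}{2^{k-1}N^2}\ge\frac1{N^4}\Bigl(\frac{k+1}{2e}\Bigr)^{k+1}.
$$
Since $|e^{-s/(k+1)}-e^{-j/(k+1)}|\ge|s-j|/(e(k+1))$, we get $\Phi\ge N^{-8}(4e^4)^{-k-1}$ on $W\setminus V$. Lemmas 1 and 5 now give
$$
\tfrac12\|f\|\,N^{-8}(4e^4)^{-k-1}\le-\sum_xf\Phi\le4^{k+1}\cdot3n\mathcal E .
$$
Thus $\|f\|\le Q\mathcal E$ with $Q=6N^9(16e^4)^{k+1}$.

Choose $K_0$ so that $e^{c_0(\rho-2)}\ge2Q$. The words with at least $\rho-2$ runs then contribute at most $\|f\|/2$ to $Q\mathcal E$. The remaining words contribute at most $Q\sum_{r(x)<\rho-2}|f(x)|$, and $2Q\le e^\rho$. □

### 3.4. From Exchanges to Codes

The following lemma is an analogue of the edge-isoperimetric inequality for the cube [13], and it is proved by the same induction.

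**Lemma 7.** *A nonempty union $Z$ of two codes of the same length contains at most $|Z|\log_2|Z|$ adjacent pairs.*

**Proof.** The claim is trivial for $|Z|=1$. Otherwise, let $p$ be the longest common prefix of the words of $Z$, and let $Z_b$ consist of those that begin with $pb$.

Consider $x=p0u\in Z_0$. By (1), a neighbor of $x$ in $Z_1$ lies in $\mathcal B_I(pu)$ or in $\mathcal B_D(p10u)$. Each of these sets is a clique containing $x$, so it contains at most one other word of $Z$. By symmetry, at most $2\min(|Z_0|,|Z_1|)$ adjacent pairs join $Z_0$ to $Z_1$. The claim follows by induction, because
$$
a\log_2a+b\log_2b+2\min(a,b)\le(a+b)\log_2(a+b)\qquad(a,b\ge1).\quad\square
$$

**Lemma 8.** *If a band is $\rho$-localized and $1\le\rho\le n$, then the three conclusions of Theorem 1 hold for this $\rho$.*

**Proof.**

1. Suppose that $X$ satisfies the hypothesis and has size at least $|V|$. In the exchange $1_V-X$, replace by zero the values at the words of $V$ with fewer than $\rho-2$ runs. These words have no neighbor in the support of $X$, so the load stays nonnegative. The sum does not increase. The result is an exchange that vanishes on all words with fewer than $\rho-2$ runs, so it is zero. Hence $X$ vanishes outside $V$. Since $X\le1$, we have $X=1_V$.

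2. Set $X$ to zero on the words with fewer than $\rho$ runs, and apply part 1.

3. Put $A=\mathcal C\setminus V$ and $B=V\setminus\mathcal C$. Since $1_B-1_A$ is an exchange, $|A|+|B|\le2e^\rho(en/\rho)^\rho$. Therefore $|A|+|B|\le2^\ell$, where $\ell=\lceil4\rho\log(en/\rho)\rceil$.

   Let $A_s$ and $B_s$ be the subsets of $A$ and $B$ consisting of the words with at least $s$ runs. By Lemma 1 and (1), a word $x\in A$ has at least $r(x)/2$ neighbors in $V$, and they all lie in $B$. Lemma 7, applied to $A_s\cup B_{s-2}$, gives
   $$
   \tfrac s2|A_s|\le\ell\,(|A_s|+|B_{s-2}|).
   $$
   So $|B_{s-2}|\ge2|A_s|$ for $s\ge6\ell$.

   On the other hand, $(\mathcal C\setminus A_s)\cup B_{s+2}$ is a code in $W$. Since $\mathcal C$ is largest, $|A_s|\ge|B_{s+2}|$. Hence $|B_{s-2}|\ge2|B_{s+2}|$ for $s\ge6\ell$. Applying this $\ell+1$ times shows that $B_{10\ell+2}$ is empty, and then $A_{10\ell+4}$ is empty too. Finally, $10\ell+4\le54\rho\log(en/\rho)$. □

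Theorem 1 follows from Lemmas 6 and 8.

## 4. No's Sub-Problems

A sub-problem with $m$ near $n^2/4$ has about $n/4$ periods, which is too many for Lemma 6. We replace the polynomial $\Phi$ by a periodic function of the VT-weight.

### 4.1. Oscillating Test Functions

**Lemma 9.** *For $\beta,\gamma>0$ and an integer $l\ge1$, there is $\kappa>0$ such that the following holds for all large $n$ with $\gcd(l,N)=1$. Let $f$ be an exchange with $\|f\|=1$ and $\|h\|\le e^{-\beta n}$. Then, for $\lambda\in\{0,1\}$ and $\theta=\lambda+2\pi\mathrm il$,*
$$
\sum_{x\notin V:\ |\sigma_\theta(x)|\ge\gamma n}\phi_\lambda(x)|f(x)|\le e^{-\kappa n}.
$$

**Proof.** Take $K$ from Lemma 4 for $\Theta=1+2\pi l$, and put $t=\min\{1/K,\ \beta/3,\ \gamma/(4K)\}$. For $\omega\in\{\pm1,\pm\mathrm i\}$, let $G=\exp\operatorname{Re}(t\omega\sigma_\theta)$. Since $|\sigma_\theta|\le\sigma_\lambda\le n$, Lemma 4 gives
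$$
|e^{-t\omega L_\theta}G|\le e^{Kt^2n},\qquad|e^{-tL_\lambda}G|\le e^{Kt^2n}.
$$
If $t$ in either operator is replaced by $st$ with $0\le s\le1$, the same lemma gives the bound $e^{3tn}\le e^{\beta n}$.

Use (2) once with $\theta$ and $z=t\omega$, and once with $\lambda$ and $z=t$. It shows that $\sum_xf\phi_\theta G$ and $\sum_xf\phi_\lambda G$ both have modulus at most $2e^{Kt^2n}$. The real part of their difference gives
$$
\Bigl|\sum_xf\phi_\lambda G\,\Bigl(1-\cos\frac{2\pi l(v(x)-m)}N\Bigr)\Bigr|\le4e^{Kt^2n}.
$$
The factor in parentheses vanishes on $V$. On $W\setminus V$ it is at least $8/N^2$, because $\gcd(l,N)=1$. Since $f\le0$ there,
$$
\sum_{x\notin V}|f|\phi_\lambda G\le \tfrac12N^2e^{Kt^2n}.
$$
If $|\sigma_\theta(x)|\ge\gamma n$, then $G(x)\ge e^{t\gamma n/2}$ for one of the four values of $\omega$. The sum in the lemma is therefore at most $2N^2e^{-t\gamma n/4}$, and $\kappa=t\gamma/8$ suffices. □

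### 4.2. Words with Equidistributed Deletions

Let $\Delta(x)$ be the set of the $r(x)$ distinct values of $d_j$. Then $\sigma_\theta(x)=\sum_{d\in\Delta(x)}e^{-\theta d/N}$.

**Lemma 10.** *For each $\delta>0$ there is an integer $\Lambda$ with the following property. If $x\in\mathcal X^n$ has $r\ge\Lambda$ runs and $|\sigma_{2\pi\mathrm il}(x)|\le r/\Lambda$ for $1\le l\le\Lambda$, then*
$$
|\sigma_{1+2\pi\mathrm i}(x)|\ge r/20,\qquad v(x)\ge(1/4-\delta)n^2.
$$

**Proof.** Let $D$ be the discrepancy of the points $d/N$ with $d\in\Delta(x)$. That is, $D$ is the supremum, over intervals in $[0,1)$, of the absolute difference between the length of the interval and the fraction of the points in it. The Erdős–Turán inequality ([14], Chapter 2) gives
$$
D=O\Bigl(\frac1\Lambda+\sum_{l=1}^\Lambda\frac{|\sigma_{2\pi\mathrm il}(x)|}{lr}\Bigr)=O\Bigl(\frac{\log\Lambda}\Lambda\Bigr).
$$
By Koksma's inequality ([14], Chapter 2), the average of a function over the points differs from its integral by at most $D$ times its variation. Thus $\sigma_{1+2\pi\mathrm i}(x)/r$ is within $O(D)$ of $(1-e^{-1})/(1+2\pi\mathrm i)$, whose modulus exceeds $1/11$. This proves the first claim for large $\Lambda$.

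For the second claim, note that $p_j$ is nonincreasing in $j$, while $j+p_j$ is nondecreasing. Fix $0\le j<n$. Every run of zeros that extends beyond position $j$ has $d\le p_j$. Every run with $d>j+p_j$ is a run of ones that extends beyond position $j$. Since runs alternate,
$$
|\{d\in\Delta(x):d\le p_j\}|\ge|\{d\in\Delta(x):d>j+p_j\}|-1.
$$
Dividing by $r$ and using the discrepancy, we get $2p_j\ge N-j-(2D+1/r)N$. Therefore
$$
v(x)=\sum_{j=0}^{n-1}p_j\ge\frac{n^2}4-\Bigl(D+\frac1{2r}\Bigr)nN,
$$
which suffices for large $\Lambda$. □

### 4.3. Sub-Problems Past the Mean Weight

In the following statements, the assumption on prime factors forces $N\ge1/c$. Decreasing $c$ therefore makes $n$ as large as required.

**Lemma 11.** *For each $\eta\in(0,1)$ there is $c>0$ such that $W=\{x\in\mathcal X^n:v(x)\le m\}$ is $\eta n$-localized whenever $N$ has no prime factor below $1/c$ and $m\le(1/4+c)n^2$.*

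**Proof.** Put $\beta=c_0\eta/2$. Take $\kappa$ from Lemma 9 for this $\beta$, with $\gamma=\eta/40$ and $l=1$. Take $\Lambda$ from Lemma 10 for $\delta=\kappa/4$. Choose $c\le\min\{\kappa/4,\ 1/(\Lambda+1)\}$, small enough that $n$ is large in terms of $\eta$. Every $l\le\Lambda$ is then coprime to $N$.

Suppose that the claim fails. Then there is an exchange with $\|f\|=1$ for which the words with fewer than $\eta n-2$ runs have $|f|$-mass less than $e^{-\eta n}$. Lemma 5 gives $\|h\|\le e^{-\beta n}$.

Let $Z$ consist of the words $x\in W\setminus V$ with $r(x)\ge\eta n/2$ and $|\sigma_{2\pi\mathrm il}(x)|\le r(x)/\Lambda$ for all $1\le l\le\Lambda$. Apply Lemma 9 with $\lambda=0$ and $\gamma=\eta/(2\Lambda)$ to each of these $l$. It shows that the words of $W\setminus V$ outside $Z$ have exponentially small mass. By Lemma 1, the mass of $Z$ is at least $1/4$.

By Lemma 10, every $x\in Z$ satisfies
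$$
|\sigma_{1+2\pi\mathrm i}(x)|\ge\eta n/40,\qquad\phi_1(x)\ge e^{-(\delta+c)n}\ge e^{-\kappa n/2}.
$$
Lemma 9 with $\lambda=l=1$ now gives $e^{-\kappa n/2}/4\le e^{-\kappa n}$, which is false for large $n$. □

**Theorem 2.** *For each $\eta\in(0,1)$ there is $c>0$ with the following property. Suppose that $n+1$ has no prime factor below $1/c$ and that $0\le m\le(1/4+c)n^2$. Let $\mathcal C$ be a code whose VT-weights are at most $m$, and let $V=S_{n,m}\cup S_{n,m-N}\cup S_{n,m-2N}\cup\cdots$.*

1. *If every word of $\mathcal C\setminus V$ has at least $\eta n$ runs, then $|\mathcal C|\le|V|$, with equality only for $\mathcal C=V$.*
2. *Without any assumption on runs, $|\mathcal C|\le|V|+2^{\eta n}$.*
3. *If $\mathcal C$ is a largest such code, then $\mathcal C$ and $V$ contain the same words with at least $\eta n$ runs.*

**Proof.** Choose $\eta'\in(0,1)$ with $54\eta'\log(e/\eta')\le\eta$. Apply Lemma 11 with $\eta'$, and then Lemma 8 with $\rho=\eta'n$. For large $n$, we have $2(e/\eta')^{\eta'n}\le2^{\eta n}$. □

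**Remark 2.** For even $n$, Conjecture 1 of [7] states that $|\mathcal C|\le|V|$ for $m=0,N,2N,\dots,nN/2$. For the lengths in Theorem 2, our range includes more than half of these values. Part 2 also holds for fractional codes, by the same proof. In that form it cannot extend to all $m$ when $\eta\le1/2$, by the lower bound in [6].

Theorem 2 reaches past the mean weight, so it can be applied on both sides of a central layer. This gives a statement about unrestricted codes.

**Corollary 2.** *For each $\eta\in(0,1)$ there is $c>0$ with the following property. Suppose that $n+1$ has no prime factor below $1/c$, that $|m-nN/4|\le cn^2$, and that $a\equiv m\pmod N$. Then every code $\mathcal C\subseteq\mathcal X^n$ satisfies*
$$
|\mathcal C|\le|VT_a(n)|+|S_{n,m}\setminus\mathcal C|+2^{\eta n+1}.
$$
*If $\mathcal C$ is a largest code of length $n$ and contains $S_{n,m}$, then it agrees with $VT_a(n)$ on all words with at least $\eta n$ runs.*

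**Proof.** Complementation preserves adjacency and runs, and replaces $v$ by $nN/2-v$. After decreasing $c$, Theorem 2 therefore applies both to the words with $v\le m$ and to the words with $v\ge m$. Adding the two bounds from part 2 gives
$$
|\mathcal C|+|\mathcal C\cap S_{n,m}|\le|VT_a(n)|+|S_{n,m}|+2^{\eta n+1},
$$
which is the first claim.

Now let $S_{n,m}\subseteq\mathcal C$. Suppose that $x\in\mathcal C$ has $v(x)>m$ and is adjacent to a word of weight at most $m$. An insertion ball containing both words also contains a word of weight $m$. That word is in $\mathcal C$ and is adjacent to $x$, a contradiction.

Hence the part of $\mathcal C$ with $v\le m$ can be replaced by any code with $v\le m$. If $\mathcal C$ is largest, this part is a largest code in its sub-problem. The same holds for the part with $v\ge m$, and part 3 of Theorem 2 applies to both. □

## 5. Conclusions

In an aligned band with at most a small constant times $n$ periods, and for large $n$, every largest single deletion code coincides with the VT code outside an explicit set of words with few runs. The same holds for No's sub-problems up to and past the mean weight when $n+1$ has no small prime factor. The constants have not been optimized, and the results give no new bound for short lengths such as $n=12$.

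Two questions remain. The first is whether an exchange supported on words with few runs can enlarge a VT code. If it cannot, then No's inequality holds exactly throughout the range of Theorem 2, for the lengths treated there and $\eta$ small enough. The second is whether the condition on the prime factors of $n+1$ can be removed. It is needed only in Lemma 9, to keep the cosine factor positive outside the VT code.
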